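# ONE FIXED RELAXATION SEQUENCE ACCELERATES THE SELF-ADAPTIVE STEP SIZE FOR CONVEX SPLIT FEASIBILITY AND SMOOTH CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For split feasibility problems with multiple output sets, the usual norm-free step size is Polyak's step size. With constant relaxation, its worst-case rate for the best squared residual has order $1/n$. We construct one deterministic sequence of relaxation parameters, independent of the problem and of the accuracy, that gives the rate $O(n^{-1.04})$. The result holds for arbitrary closed convex sets in Hilbert spaces, provided that the problem is consistent and all sets are processed in parallel. More generally, it holds for the best objective gap of Polyak's method on every convex function with a Lipschitz gradient and a known, attained minimum. Under quadratic growth, the same sequence lowers the exponent of the condition number from $1$ to $25/26$. The method uses no momentum, line search or operator norm, and its iterates are Fejér monotone. We also show that sequences bounded away from $1$ cannot improve the order $1/n$ if they are nonincreasing or bounded away from $0$. A viscosity version converges strongly for demicontractive mappings satisfying the demiclosedness principle, and keeps the improved rate for projections.

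**Keywords.** Acceleration; Multiple output sets; Polyak step size; Relaxation; Split feasibility problem; Viscosity.

**2020 MSC.** 47J25, 90C25, 65K05.

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of a convex set whose image under a linear operator lies in a second convex set. Censor and Segal [2] replaced the two sets by fixed point sets. We consider the version with several outputs. Let $H_0=H,H_1,\dots,H_N$ be real Hilbert spaces, let $A_i:H\to H_i$ be bounded linear operators with $A_0=I$, and let $T_i:H_i\to H_i$ be $\kappa_i$-demicontractive. The task is to find a point of

$$S=\bigcap_{i=0}^N A_i^{-1}(\operatorname{Fix}(T_i)),\tag{1.1}$$

and we assume $S\neq\varnothing$. With $\kappa=\min_i(1-\kappa_i)$, put

$$r(x)^2=\sum_{i=0}^N\|(I-T_i)A_ix\|^2,\qquad g(x)=\sum_{i=0}^NA_i^*(I-T_i)A_ix,\qquad \tau(x)=\frac{\kappa\,r(x)^2}{2\|g(x)\|^2},\tag{1.2}$$

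where $\tau(x)=0$ if $g(x)=0$.

In 2012, López, Martín-Márquez, Wang and Xu [3] used a step size of this type to remove the operator norm from the CQ algorithm. In 2022, Reich et al. [4] and Wang [5] gave self-adaptive methods for multiple output sets. In 2024, Cui and Wang [6] combined the parallel step (1.2) with an anchor.

In 2026, Wang and Wang [7] added a third parameter to the viscosity method of [5]. Their scheme applies a relaxation of $T_0$ after the other mappings. If $T_0$ is instead counted among the outputs, as in [6], it reads

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\delta_n\big(x_n-\tau(x_n)g(x_n)\big),\qquad \alpha_n+\beta_n+\delta_n=1,\tag{1.3}$$

with a contraction $f$. They obtained strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/\delta_n\to0$. These conditions allow $\delta_n$ to be very small and very irregular. We ask whether this freedom can make the method faster.

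Suppose that every $T_i$ is a metric projection, so that we may take $\kappa_i=-1$. Then $g$ is the gradient of the convex function $\varphi=r^2/2$. For $\alpha_n=0$, scheme (1.3) becomes

$$x_{n+1}=x_n-\delta_n\frac{2\varphi(x_n)}{\|\nabla\varphi(x_n)\|^2}\nabla\varphi(x_n).\tag{1.4}$$

This is Polyak's method [8] with relaxation coefficients $2\delta_n\in(0,2)$.

For smooth convex $\varphi$, the known bound on the best value of (1.4) is $O(1/n)$; see [9]. Recently, He, Gao, Jiang, Udell and Zhang [10] proved that this order is sharp for every constant relaxation. They also proved that the linear dependence on the condition number is sharp in the strongly convex case. Barré, Taylor and d'Aspremont [11] obtained faster Polyak-type methods by adding momentum. For steepest descent on quadratics, Raydan and Svaiter [12] observed numerically that varying the relaxation helps.

A separate line of work accelerates gradient descent through steps $h_n/L$, where $L$ is the Lipschitz constant of the gradient. The silver schedule of Altschuler and Parrilo [13] has the exponent $\log_2(1+\sqrt2)\approx1.27$; see also [14, 15]. This exponent is optimal for predetermined steps [16, 17], but not for adaptive ones [18]. The preprint [19] treats unknown smoothness constants by choosing the scale and length of each schedule from the observed gradients.

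These results do not cover (1.4) with prescribed $\delta_n$. There the actual steps are outside our control. A long step can enlarge the gradient, and the factor $\|\nabla\varphi\|^{-2}$ then shrinks the steps that were meant to repair the overshoot.

In this paper we prove the following.

- One explicit sequence $\{\delta_n\}\subset(0,1/2]$ gives $\min_{j\le n}\varphi(x_j)=O(n^{-1.04})$ in (1.4), uniformly over smooth convex functions with minimum $0$. Under quadratic growth it also gives a faster linear rate for the iterates themselves (Theorem 3.1).
- No sequence that is bounded away from $1$ and nonincreasing up to a constant factor improves the order $1/n$ (Theorem 3.5).
- With viscosity steps at prescribed indices, (1.3) converges strongly for problem (1.1) under demiclosedness, and keeps the improved rate for projections (Theorems 3.6 and 4.1).

The rate is slower than those of the silver schedule and of Nesterov's method [20]. What is new is that the order $1/n$ can be beaten by the classical iteration itself, with coefficients that are the same for all problems. The proof rests on a dichotomy. Either the gradient norm stays almost constant, and a silver-type pattern works as intended, or a point with a smaller gradient lies nearby, and a run of short steps recovers that gain. In both cases $\varphi\|\nabla\varphi\|^2$ decreases.

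## 2. Preliminaries

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, and $d(x,C)$ for the distance to $C$.

**Definition 2.1.** A mapping $T$ with a fixed point is *$\kappa$-demicontractive*, where $\kappa<1$, if
$$\|Tx-z\|^2\le\|x-z\|^2+\kappa\|x-Tx\|^2$$
for all $x$ and all $z\in\operatorname{Fix}(T)$. It satisfies the *demiclosedness principle* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

For a $\kappa$-demicontractive $T$, the set $\operatorname{Fix}(T)$ is closed and convex, and

$$\langle x-Tx,x-z\rangle\ge\tfrac{1-\kappa}2\|x-Tx\|^2,\qquad z\in\operatorname{Fix}(T);\tag{2.1}$$

see [7, Lemma 2.8].

**Definition 2.2.** The class $\mathcal F_L$ consists of the convex differentiable functions $\varphi:H\to\mathbb R$ that have an $L$-Lipschitz gradient and attain the minimum value $0$. For such a function we write
$$g=\nabla\varphi,\qquad S=\varphi^{-1}(0),\qquad \tau=2\varphi/\|g\|^2,$$
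with $\tau=0$ on $S$.

Iteration (1.4) does not change when $\varphi$ is multiplied by a positive number. In Lemmas 2.3, 2.4 and 2.6 we therefore take $\varphi\in\mathcal F_1$. We use the standard inequalities [21, Theorem 18.15]

$$\tfrac12\|g(x)-g(y)\|^2\le\varphi(x)-\varphi(y)-\langle g(y),x-y\rangle\le\tfrac12\|x-y\|^2.\tag{2.2}$$

**Lemma 2.3.** *If $0\le\delta\le1$ and $z\in S$, then $\|x-\delta\tau(x)g(x)-z\|\le\|x-z\|$.*

*Proof.* Put $s=\delta\tau(x)$. We have $\langle g(x),x-z\rangle\ge\varphi(x)$ and $s\|g(x)\|^2=2\delta\varphi(x)$. Hence the squared distance falls by at least $2s(1-\delta)\varphi(x)$. □

Let $J_s=(I+sg)^{-1}$ be the resolvent of $g$, for $s\ge0$. It appears only in the analysis.

**Lemma 2.4.** *Let $y'=J_sy$. Then $\varphi(y')\le\varphi(y)$ and*

$$\|g(y)-g(y')\|^2\le\|g(y)\|^2-\|g(y')\|^2.\tag{2.3}$$

*Moreover, for every $x\in H$,*

$$\|x-sg(x)-y'\|^2\le\|x-y\|^2+s^2\big(\|g(x)\|^2-\|g(y')\|^2\big).\tag{2.4}$$

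*Proof.* We may assume $s>0$. Since $y-y'=sg(y')$, convexity gives $\varphi(y')\le\varphi(y)$. Monotonicity gives $\langle g(y)-g(y'),g(y')\rangle\ge0$, which is (2.3). Finally, the right side of (2.4) minus the left side equals $2s\langle g(x)-g(y'),x-y'\rangle\ge0$. □

**Definition 2.5.** For $a>0$, write $x\xrightarrow{a}x'$ if

$$\|x'-z\|^2+2a\big(\varphi(x')-\varphi(z)\big)+a^2\|g(x')\|^2\le\|x-z\|^2\qquad\text{for all }z\in H.\tag{2.5}$$

This relation and part (iii) below are variants of the composition rules of [14, 15], which descend from the recursive gluing of [13]. We need a form that applies along a single trajectory and allows a range of middle steps, so we give the proof.

**Lemma 2.6.** (i) *If $x\xrightarrow{a}x'$, then $\|g(x')\|\le\|g(x)\|$ and $a\|g(x')\|^2\le\varphi(x)-\varphi(x')$. Moreover, for all $y\in H$,*

$$\|x'-y+ag(y)\|^2+a^2\|g(x')\|^2\le\|x-y\|^2+a^2\|g(y)\|^2.\tag{2.6}$$

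(ii) *If $0<s\le1$, then $x\xrightarrow{s}x-sg(x)$.*

(iii) *Let $x\xrightarrow{a}p$, $q=p-sg(p)$ and $q\xrightarrow{b}x'$, where $0\le s\le(\sqrt2-1)\min\{a,b\}$. Then $x\xrightarrow{a+s+b}x'$.*

*Proof.* (i) Take $z=y$ in (2.5) and use $\varphi(x')-\varphi(y)\ge\langle g(y),x'-y\rangle$. This gives (2.6), and the case $y=x$ gives $\|g(x')\|\le\|g(x)\|$. The choice $z=x'$ shows that $a\|g(x')\|\le\|x-x'\|$. The choice $z=x$ then gives the decrease of $\varphi$.

(ii) Let $x'=x-sg(x)$. By convexity, for any $s\ge 0$,

$$\|x'-z\|^2\le\|x-z\|^2-2s\big(\varphi(x)-\varphi(z)\big)+s^2\|g(x)\|^2.\tag{2.7}$$

By (2.2) and $s\le1$,
$$\varphi(x)-\varphi(x')\ge s\langle g(x'),g(x)\rangle+\tfrac s2\|g(x)-g(x')\|^2=\tfrac s2\big(\|g(x)\|^2+\|g(x')\|^2\big).$$
Together these give (2.5).

(iii) Put $G=\|g(p)\|$, $G'=\|g(x')\|$, $\Delta=\varphi(p)-\varphi(x')$ and $u=q-x'$. Add the two instances of (2.5) to (2.7), applied at $p$:
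$$\|x'-z\|^2+2(a+s+b)\big(\varphi(x')-\varphi(z)\big)+2(a+s)\Delta+(a^2-s^2)G^2+b^2G'^2\le\|x-z\|^2.$$
It therefore suffices to prove

$$2\Delta+(a-s)G^2\ge(a+s+2b)G'^2.\tag{2.8}$$

The relation $q\xrightarrow{b}x'$ with $z=x'$ and with $z=p$, together with convexity, gives
$$\|u\|\ge bG',\qquad \|u\|^2+2s\langle g(p),u\rangle+b^2G'^2\le2b\Delta,\qquad \Delta\le sG^2+\langle g(p),u\rangle.$$

Eliminating $\Delta$ from the last two inequalities yields
$$b^2G'^2+\|u-(b-s)g(p)\|^2\le(b^2+s^2)G^2.$$
If $G'>G$, then $\|u-(b-s)g(p)\|>sG$, which contradicts this bound. Thus $G'\le G$.

Eliminating $u$ instead yields $b^2G'^2\le(b-s)\Delta+s^2G^2$. Hence the left side of (2.8) minus the right side is at least
$$\Big(a-s-\frac{2s^2}{b-s}\Big)(G^2-G'^2).$$
This is nonnegative, because $a-s\ge\sqrt2\,s$ and $b-s\ge\sqrt2\,s$. □

**Lemma 2.7** ([22]). *Let $d_j\ge0$, $\gamma_j\in(0,1)$, $\sum\gamma_j=\infty$ and $d_{j+1}\le(1-\gamma_j)d_j+\gamma_jb_j$. Suppose that $\limsup_l b_{j_l}\le0$ for every subsequence with $\liminf_l(d_{j_l+1}-d_{j_l})\ge0$. Then $d_j\to0$.*

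## 3. Main results

We first construct the relaxation sequence. Let $\omega=2.41$. Following the recursive pattern of [13], define finite words by

$$w_0=(1),\qquad w_{k+1}=(w_k,\ 0.41\,\omega^k,\ w_k).$$

The word $w_k$ has $2^{k+1}-1$ entries, and their sum is $\omega^k$. For each $k\ge0$, set

$$W=\omega^k,\qquad \eta=10^{-6}W^{-2},\qquad M=\lceil10^{10}W^44^{-k}\rceil,\qquad V=2^kM,\qquad K=K_k=\frac{MW}{\eta}.\tag{3.1}$$

The sequence is assembled in three layers.

- An *epoch of level $k$* is the list of numbers $h/K$, where $h$ runs through $M$ copies of $w_k$ followed by $V$ ones.
- A *block of level $k$* consists of $\lceil6\eta^{-1}\ln K\rceil$ such epochs. Its length is denoted by $n_k$.
- *Stage $j$* consists of $\lfloor2^j/((k+1)^2n_k)\rfloor$ blocks of level $k$, for $k=0,1,2,\dots$ in turn, followed by $2^j$ terms equal to $1/2$. It has at most $3\cdot2^j$ terms.

Let $\{\delta_n^*\}_{n\ge0}$ be the concatenation of stages $0,1,2,\dots$. All terms inside blocks lie in $(0,1/2)$.

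**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $H$ be a real Hilbert space, $\varphi\in\mathcal F_L$, $x_0\in H$ and $R=d(x_0,S)$. Generate $\{x_n\}$ by (1.4) with $\delta_n=\delta_n^*$. Then $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $z\in S$, and the following hold.*

(i) *For every $n\ge1$,*
$$\min_{0\le j\le n}\varphi(x_j)\le\frac{CLR^2}{n^{1.04}}.$$

(ii) *Suppose that $0<\mu\le L$ and that $\varphi(x)\ge\frac\mu2d(x,S)^2$ whenever $\|x-P_Sx_0\|\le R$. Then $\{x_n\}$ converges strongly to some $x^*\in S$, and*
$$\|x_n-x^*\|\le4R\exp\Big(-\frac{n}{C(L/\mu)^{25/26}}\Big).$$

The proof uses two lemmas. In both, $L=1$ and the level $k$ is fixed. The first shows that the gradient cannot grow much along $w_k$ unless a smaller gradient exists nearby.

**Lemma 3.2.** *Let $0<\theta\le1$, and let $(h_0,\dots,h_{n-1})$ be an initial segment of $w_k$. Suppose that $x_{j+1}=x_j-s_jg(x_j)$, where*

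$$\theta h_j/1.01\le s_j\le\theta h_j\qquad(0\le j<n).\tag{3.2}$$

(i) *If the segment is all of $w_k$, then $x_0\xrightarrow{a}x_n$ with $a=\sum_js_j\ge\theta W/1.01$.*

(ii) *Suppose that $\|g(x_0)\|\le G$, and that $\|g(y)\|^2\ge(1-\eta)G^2$ for every $y$ within distance $\theta WG$ of one of $x_0,\dots,x_n$. Then $\|g(x_n)\|\le1.002\,G$.*

*Proof.* (i) For $w_0$, use Lemma 2.6(ii). In $w_{i+1}$, the steps of each half sum to at least $\theta\omega^i/1.01$, and the middle step is at most $0.41\,\theta\omega^i$. Since $0.41\cdot1.01<\sqrt2-1$, Lemma 2.6(iii) gives the claim by induction.

(ii) By induction on $k$, an initial segment of $w_k$ is a concatenation of pieces of the form $w_i$ or $(w_i,0.41\,\omega^i)$. By the proof of (i), each piece acts as
$$x\xrightarrow{a}p,\qquad q=p-sg(p),\qquad 0\le s\le a,$$
where $a+s$ is the sum of its steps.

We follow the iterates with a comparison point $y$, which starts at $x_0$. Across a piece, we replace $y$ first by $y'=J_ay$ and then by $y''=J_sy'$. By (2.3), all comparison points have gradient norm at most $G$. They therefore stay within $G\sum_js_j\le\theta WG$ of $x_0$. By hypothesis, their squared gradient norms lie in $[(1-\eta)G^2,G^2]$.

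Put $e=\|g(p)\|^2-(1-\eta)G^2\ge0$. By (2.6),
$$\|p-y+ag(y)\|^2+a^2e\le\|x-y\|^2+a^2\eta G^2.$$
By (2.3),
$$\|y-ag(y)-y'\|=a\|g(y')-g(y)\|\le a\sqrt\eta\,G.$$
Now use (2.4), the bound $s\le a$, and the triangle inequality in $H\times\mathbb R$:
$$\|q-y''\|\le\big(\|p-y'\|^2+a^2e\big)^{1/2}\le\|x-y\|+2a\sqrt\eta\,G.$$

Summing over the pieces shows that $x_n$ is within $2W\sqrt\eta\,G=0.002\,G$ of the last comparison point. Since $g$ is $1$-Lipschitz, the claim follows. □

**Lemma 3.3.** *Run (1.4) through one epoch of level $k$, from $x_0$ to $x^+$. Suppose that $0<\tau(x_n)\le K/2$ at all of its iterates. Then*

$$\varphi(x^+)\|g(x^+)\|^2\le\Big(1-\frac\eta2\Big)\varphi(x_0)\|g(x_0)\|^2.\tag{3.3}$$

*Proof.* Write $\varphi_n=\varphi(x_n)$, $g_n=g(x_n)$, $\delta_n=h_n/K$ and $s_n=\delta_n\tau(x_n)$. Put
$$G=\|g_0\|,\qquad E=2\varphi_0/K.$$
We have $s_n\le h_n/2$, $h_n\le W$ and $V\le MW=\eta K$.

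Let $x_m$ be the iterate reached after the $M$ copies of $w_k$. The remaining $V$ steps have $s_n\le1/2$. Hence Lemma 2.6(ii), together with Lemma 2.6(iii) for a zero middle step, gives

$$x_m\xrightarrow{t}x^+,\qquad t=\sum_{n=m}^{m+V-1}s_n.\tag{3.4}$$

We divide the rest of the proof into four steps.

**Step 1.** We show that, throughout the epoch,

$$0.999\,h_nE\le s_n\|g_n\|^2\le1.001\,h_nE.\tag{3.5}$$

Indeed, $s_n\|g_n\|^2=2h_n\varphi_n/K$, so (2.2) gives
$$\Big(1-\frac{2h_n}K\Big)\varphi_n\le\varphi_{n+1}\le\Big(1+\frac{h_n^2}{2K}\Big)\varphi_n.$$
Over the epoch, $\sum h_n\le2\eta K$ and $\sum h_n^2\le2W\eta K$. Since $\eta\le W\eta\le10^{-6}$, every ratio $\varphi_n/\varphi_0$ lies in $[0.999,1.001]$. This proves (3.5).

**Step 2.** We prove (3.3) under the assumption that

$$\|g(y)\|^2\ge(1-\eta)G^2\quad\text{whenever}\quad\min_{0\le n\le m}\|y-x_n\|\le2WE/G.\tag{3.6}$$

Put $\theta=1.002E/G^2$. Then $\theta=1.002\,\tau(x_0)/K\le1$ and $\theta WG\le2WE/G$. If $n<m$ and $\|g_n\|\le1.002\,G$, then (3.5) and (3.6) give
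$$\frac{\theta}{1.01}\le\frac{0.999\,E}{1.002^2\,G^2}\le\frac{s_n}{h_n}\le\frac{1.001\,E}{(1-\eta)G^2}\le\theta.$$

Consider a copy of $w_k$ whose starting gradient has norm at most $G$. If (3.2) holds for the steps of this copy that precede $x_n$, then Lemma 3.2(ii) gives $\|g_n\|\le1.002\,G$. By the last display, (3.2) then holds for the step at $x_n$ too. By induction it holds on the whole copy.

Lemmas 3.2(i) and 2.6(i) show that the copy ends with gradient norm at most $G$, and that it lowers $\varphi$ by at least
$$\frac{\theta W}{1.01}(1-\eta)G^2\ge0.99\,WE.$$
The argument therefore applies to all $M$ copies in turn. Together with (3.4), it gives
$$\|g(x^+)\|\le G,\qquad \varphi(x^+)\le\varphi_0-0.99\,MWE\le(1-\eta)\varphi_0.$$
Thus (3.3) holds under (3.6).

**Step 3.** From now on, suppose that (3.6) fails. We locate $x_m$ without using (3.2). Put
$$v=\min\Big\{\sqrt{1-\eta}\,G,\ \min_{0\le n\le m}\|g_n\|\Big\},\qquad \ell=E/v,\qquad D=3W\sqrt M\,\ell.$$
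The hypothesis on $\tau$ gives $\|g_n\|^2\ge4\varphi_n/K\ge1.99\,E$. Hence $v^2\ge E$ and $\ell\le v$.

There are an index $j\le m$ and a point $y$ such that
$$\|g(y)\|\le v,\qquad\|x_j-y\|\le2W\ell.$$
Indeed, if $v=\|g_j\|$ for some $j\le m$, take $y=x_j$. Otherwise take a point that violates (3.6).

By (3.5), $s_n\|g_n\|\le2h_n\ell$ for $n<m$. Consequently
$$\sum_{n<m}s_n^2\|g_n\|^2\le4MW^2\ell^2.$$
Apply $J_{s_j},\dots,J_{s_{m-1}}$ successively to $y$, and apply $J_{s_0},\dots,J_{s_{m-1}}$ successively to $x_0$. By Lemma 2.4, the resulting points $\bar y$ and $\bar z$ satisfy

$$\|g(\bar y)\|\le v,\qquad\|x_m-\bar y\|\le D,\qquad\varphi(\bar z)\le\varphi_0,\qquad\|x_m-\bar z\|\le D.\tag{3.7}$$

We also need a bound on $g_m$. Let $n<m$. If $s_n\le1$, then $\|g_{n+1}\|\le\|g_n\|$ by Lemma 2.6. If $s_n>1$, then
$$\|g_{n+1}\|\le(1+s_n)\|g_n\|\le2s_n\|g_n\|\le4W\ell\le4Wv.$$
By the definition of $v$, some index $n\le m$ has $\|g_n\|\le2v$. Starting from that index, we obtain $\|g_m\|\le4Wv$.

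Finally, (3.1) gives $V\ge10^5W^2\sqrt M$. Therefore

$$D\le3\cdot10^{-5}\,\frac{V\ell}W,\qquad(\|g_m\|+v)D\le1.5\cdot10^{-4}\,VE.\tag{3.8}$$

**Step 4.** We show that the last $V$ steps recover most of the drop from $G$ to $v$. By (2.2) and (3.5),
$$\varphi_m-\varphi(x^+)\ge\tfrac12\sum_{n=m}^{m+V-1}s_n\|g_n\|^2\ge0.49\,VE.$$
On the other hand, (2.6), (3.4) and (3.7) give $\|x^+-\bar y\|\le D+2tv$. By convexity,
$$\varphi_m-\varphi(x^+)=\big(\varphi_m-\varphi(\bar y)\big)+\big(\varphi(\bar y)-\varphi(x^+)\big)\le\|g_m\|D+v(D+2tv).$$
Comparing the two bounds and using (3.8), we get $tv^2\ge VE/5$, that is, $tv\ge V\ell/5$. Hence
$$D/t\le1.5\cdot10^{-4}\,v/W=0.15\sqrt\eta\,v.$$
A second use of (2.6) gives
$$\|g(x^+)\|^2\le v^2+D^2/t^2\le(1+0.0225\,\eta)(1-\eta)G^2\le(1-0.9\,\eta)G^2.$$

The function value has increased very little, if at all. Indeed, (3.4), (3.7) and (3.8) give
$$\varphi(x^+)\le\varphi_m\le\varphi(\bar z)+\|g_m\|D\le(1+3\cdot10^{-4}\,\eta)\varphi_0.$$
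Multiplying the last two estimates proves (3.3). □

*Proof of Theorem 3.1.* We may assume $L=1$ and $R>0$, replacing $\mu$ by $\mu/L$. Fejér monotonicity follows from Lemma 2.3.

**Step 1.** We show that a block of level $k$ that starts at distance $d$ from $S$ contains an iterate with

$$\varphi(x_n)\le4d^2/K_k.\tag{3.9}$$

Here both endpoints count as iterates of the block. Suppose that (3.9) fails at all of them. By convexity and Lemma 2.3, $\varphi(x_n)\le d\|g(x_n)\|$ throughout the block. Hence
$$0<\tau(x_n)\le\frac{2d^2}{\varphi(x_n)}<\frac K2,\qquad \varphi(x_n)\|g(x_n)\|^2\ge\frac{\varphi(x_n)^3}{d^2}>\frac{64d^4}{K^3}.$$
So Lemma 3.3 applies to every epoch of the block. The product $\varphi\|g\|^2$ starts at a value of at most $d^4/2$. After $\lceil6\eta^{-1}\ln K\rceil$ epochs it is at most $d^4/(2K^3)$, a contradiction.

**Step 2.** We count the blocks. By (3.1), up to absolute constant factors,
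$$K_k\asymp(\omega^7/4)^k,\qquad n_k\asymp(k+1)(\omega^6/2)^k.$$
Moreover,
$$\frac{\ln(\omega^7/4)}{\ln(\omega^6/2)}=1.0406\ldots>\frac{26}{25}.$$
Thus $12(k+1)^2n_k\le C_0K_k^{25/26}$ for an absolute constant $C_0$.

For $n\ge6$, let $j$ be the largest integer with $6\cdot2^j\le n$. The first $n$ terms of $\{\delta_n^*\}$ contain all of stage $j$, and $2^j>n/12$. They therefore contain at least $\lfloor n/(C_0K_k^{25/26})\rfloor$ blocks of level $k$. For $n<6$ this count is zero, so the statement remains true.

Given $X\ge1$, take the first $k$ with $K_k\ge X$. The ratio $K_k/X$ is bounded by an absolute constant. Hence there is an absolute constant $C_1$ such that the first $n$ terms contain at least

$$\big\lfloor n/(C_1X^{25/26})\big\rfloor\tag{3.10}$$

disjoint blocks with $K_k\ge X$.

**Step 3.** If $n\ge C_1$, take $X=(n/C_1)^{26/25}$. Then (3.9) and (3.10) give (i). For $n<C_1$, use $\varphi(x_0)\le R^2/2$.

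For (ii), take $X=32/\mu$. All iterates lie in the ball on which the growth condition holds. By (3.9) and Fejér monotonicity, each block counted in (3.10) at least halves the distance to $S$. Fejér monotonicity also gives $\|x_m-x_n\|\le2d(x_n,S)$ for $m\ge n$. Thus $\{x_n\}$ is a Cauchy sequence, its limit lies in $S$, and (ii) follows. □

**Remark 3.4.** Part (i) concerns the best iterate, which can be identified because (1.4) evaluates $\varphi$ at every step. The numbers in (3.1) were chosen to make the proof easy to check, and they are not meant for computation. We do not claim that the exponent $1.04$ is optimal.

The sequence $\{\delta_n^*\}$ rises by arbitrarily large factors. The next theorem shows that this is unavoidable for sequences bounded away from $1$. It extends the two-dimensional example of [10] to variable relaxation.

**Theorem 3.5.** *Let $c\in(0,1)$ and $b\ge1$. Suppose that $0<\delta_j\le1-c$ and $\delta_m\le b\delta_j$ for all $m\ge j\ge 0$. Then, for every $n\ge1$, there are a quadratic $\varphi\in\mathcal F_1$ on $\mathbb R^2$ and a point $x_0\notin S$ for which (1.4) satisfies*
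$$\min_{0\le j\le n}\varphi(x_j)\ge\frac{c\,d(x_0,S)^2}{1024\,b^2n}.$$

*Proof.* Put $\Lambda=16b/c$, $\lambda=1/(4b\Lambda n)$ and $\varphi(\xi,\zeta)=(\lambda\xi^2+\zeta^2)/2$. Use the variable $u=|\zeta|/(\sqrt\lambda\,|\xi|)$. With relaxation $\delta$, the step and the next value of $u$ are
$$s_\delta(u)=\delta\,\frac{1+u^2}{\lambda+u^2},\qquad F_\delta(u)=u\,\frac{|1-s_\delta(u)|}{1-\lambda s_\delta(u)}.$$
The function $s_\delta$ is decreasing and at most $\delta/\lambda$. In particular, $F_\delta$ is continuous.

For $\Lambda\lambda\le\delta\le1-c$, let $I_\delta=[\sqrt{\delta/\Lambda},\sqrt{\delta/c}\,]$. At the left endpoint we have $\Lambda/2\le s_\delta\le2\Lambda$, and hence
$$F_\delta\ge\sqrt{\delta\Lambda}/4=\sqrt{b\delta/c}.$$
At the right endpoint we have $s_\delta\le\delta+c\le1$. So $s_\delta=1$, and thus $F_\delta=0$, somewhere in $I_\delta$. Therefore $F_\delta(I_\delta)\supset[0,\sqrt{b\delta/c}\,]$.

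Let $m$ be the first index below $n$ with $\delta_m<\Lambda\lambda$, or $m=n$ if there is none. For $j+1<m$ we have $F_{\delta_j}(I_{\delta_j})\supset I_{\delta_{j+1}}$. By backward induction, we can choose $u_0$ so that its orbit satisfies $u_j\in I_{\delta_j}$ for all $j<m$. If $m=0$, take $u_0=0$.

Start from $x_0=(1,\sqrt\lambda\,u_0)$, which satisfies $\|x_0\|^2\le2$. The steps with $j<m$ are at most $2\Lambda$. The steps with $m\le j<n$ are at most $\delta_j/\lambda\le b\Lambda$. Hence the first coordinate stays at least $1-2b\Lambda\lambda n=1/2$. It follows that $\varphi(x_j)\ge\lambda/8\ge\lambda\|x_0\|^2/16$ for all $j\le n$. □

We now return to problem (1.1) and the notation (1.2). Let $m_0<m_1<\cdots$ be the indices at which $\delta_n^*=1/2$, and choose

$$\delta_n=\delta_n^*,\qquad\alpha_{m_j}=\frac1{j+3},\qquad\alpha_n=0\ \text{ at all other indices},\qquad\beta_n=1-\alpha_n-\delta_n.\tag{3.11}$$

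Since $\alpha_n$ vanishes inside blocks, [7, Theorem 3.1] does not apply literally. The usual viscosity argument, as in [5, 7], works along the indices $m_j$.

**Theorem 3.6.** *For $i=0,\dots,N$, let $T_i$ be $\kappa_i$-demicontractive and satisfy the demiclosedness principle. Let $S\ne\varnothing$, and let $f:H\to H$ be a contraction with coefficient $\rho\in[0,1)$. Then the sequence generated by (1.3) and (3.11) converges strongly to the unique point $z=P_Sf(z)$. Moreover, for all $n$,*
$$\|x_n-z\|\le\bar R:=\max\Big\{\|x_0-z\|,\frac{\|f(z)-z\|}{1-\rho}\Big\}.$$

*Proof.* Put $Ux=x-\tau(x)g(x)$ and $L=\|\sum_{i=0}^NA_i^*A_i\|$. By (2.1), $\langle g(x),x-z\rangle\ge\kappa r(x)^2/2$. Also $\|g(x)\|^2\le Lr(x)^2$. Hence

$$\|Ux-z\|^2\le\|x-z\|^2-\|Ux-x\|^2,\qquad\|Ux-x\|\ge\frac{\kappa\,r(x)}{2\sqrt L}.\tag{3.12}$$

It follows that

$$\|x_{n+1}-z\|\le\big(1-(1-\rho)\alpha_n\big)\|x_n-z\|+\alpha_n\|f(z)-z\|,\tag{3.13}$$

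which proves the bound by $\bar R$.

Write $v_j=x_{m_j}$, $v_j^+=x_{m_j+1}$, $a_j=\alpha_{m_j}$ and $d_j=\|v_j-z\|^2$. By (3.13), $d_{j+1}\le\|v_j^+-z\|^2$. Apply $\|p+q\|^2\le\|p\|^2+2\langle q,p+q\rangle$ with $p+q=v_j^+-z$ and $q=a_j(f(z)-z)$. Convexity of the squared norm and (3.12) then give
$$d_{j+1}\le\big(1-(1-\rho^2)a_j\big)d_j-\tfrac12\|Uv_j-v_j\|^2+2a_j\langle f(z)-z,v_j^+-z\rangle.$$

Take any subsequence along which $\liminf(d_{j+1}-d_j)\ge0$. Along it, $Uv_j-v_j\to0$, so $r(v_j)\to0$ and $v_j^+-v_j\to0$. By demiclosedness, the weak cluster points of this subsequence lie in $S$. Since $z=P_Sf(z)$, we obtain $\limsup\langle f(z)-z,v_j^+-z\rangle\le0$ along it.

Lemma 2.7 gives $d_j\to0$. By (3.13), the whole sequence converges to $z$. □

## 4. Applications

### 4.1. Split feasibility problems with multiple output sets

Let $Q_i\subset H_i$ be closed and convex for $i=0,\dots,N$, where $Q_0$ is the constraint set in $H$. Assume that $S=\bigcap_{i=0}^NA_i^{-1}(Q_i)\ne\varnothing$. With $T_i=P_{Q_i}$ and $\kappa=2$, scheme (1.3) becomes

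$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)x_n-\delta_n\frac{\sum_id(A_ix_n,Q_i)^2}{\big\|\sum_iA_i^*(I-P_{Q_i})A_ix_n\big\|^2}\sum_iA_i^*(I-P_{Q_i})A_ix_n.\tag{4.1}$$

The last term is omitted when $x_n\in S$. Put $L=\|\sum_{i=0}^NA_i^*A_i\|$. This number appears in the estimates but not in the algorithm.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following hold.*

(i) *Let $f$ be a contraction and choose the parameters by (3.11). Then the sequence (4.1) converges strongly to $z=P_Sf(z)$. With $\bar R$ as in Theorem 3.6,*
$$\min_{0\le j\le n}\sum_{i=0}^Nd(A_ix_j,Q_i)^2\le\frac{CL\bar R^2}{n^{1.04}},\qquad n\ge1.$$

(ii) *Let $\alpha_n=0$ and $\delta_n=\delta_n^*$ for all $n$. Then the same bound holds with $R=d(x_0,S)$ in place of $\bar R$. Suppose also that $d(x,S)\le\gamma\,r(x)$ for some $\gamma>0$ whenever $\|x-P_Sx_0\|\le R$. Then, for some $x^*\in S$,*
$$\|x_n-x^*\|\le4R\exp\Big(-\frac n{C(L\gamma^2)^{25/26}}\Big).$$

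*Proof.* The function $\varphi=r^2/2$ belongs to $\mathcal F_L$, its gradient is $g$, and its zero set is $S$. Part (ii) is Theorem 3.1 with $\mu=\gamma^{-2}$. Here $\mu\le L$ unless $x_0\in S$, in which case there is nothing to prove.

In (i), strong convergence follows from Theorem 3.6. Inside every block, (4.1) coincides with (1.4), and the block starts within $\bar R$ of $S$. So (3.9) and (3.10) give the rate as before. □

**Remark 4.2.** The parallel treatment of $Q_0$ matters. Let $Q_0$ and $Q_1$ be lines through the origin of $\mathbb R^2$ at an angle $\vartheta$, and let $A_1=I$. Suppose that $P_{Q_0}$ is applied after the output step, as in [7, (4.2)], and that there is no viscosity term. For $x_0\in Q_0$, the iteration is then $x_{j+1}=(1-\delta_j\sin^2\vartheta)x_j$. Choose $\sin^2\vartheta=1/(2n)$. Then $d(x_j,Q_1)^2\ge\|x_0\|^2/(8n)$ for all $j\le n$, for every choice of $\delta_j\in(0,1]$.

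### 4.2. Extrapolated parallel projections

Let $C_1,\dots,C_N\subset H$ be closed convex sets whose intersection $S$ is nonempty. Pierra's extrapolated method [23], with relaxation, is

$$x_{n+1}=x_n+\delta_n\frac{\sum_{i=1}^N\|P_{C_i}x_n-x_n\|^2}{\big\|\sum_{i=1}^N(P_{C_i}x_n-x_n)\big\|^2}\sum_{i=1}^N(P_{C_i}x_n-x_n),\tag{4.2}$$

with $x_{n+1}=x_n$ when $x_n\in S$.

**Theorem 4.3.** *With $\delta_n=\delta_n^*$, the sequence (4.2) is Fejér monotone with respect to $S$, and*
$$\min_{0\le j\le n}\frac1N\sum_{i=1}^Nd(x_j,C_i)^2\le\frac{C\,d(x_0,S)^2}{n^{1.04}},\qquad n\ge1,$$
*where $C$ is an absolute constant.*

*Proof.* The function $\varphi=\frac1{2N}\sum_id(\cdot,C_i)^2$ belongs to $\mathcal F_1$, and (4.2) is iteration (1.4) for this function. Apply Theorem 3.1. □
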